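# A synchronization hierarchy for training quantum neural networks with multiple quantum processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed training of quantum neural networks (QNNs) is expected to need little communication, because QNNs have few parameters. Here we study how far the communication can be reduced in the architecture of QUDIO, where $Q$ nodes hold the data and a classical server relies on what they upload in $T$ synchronizations. We allow arbitrary messages, arbitrary fixed gates and unlimited local computation, and we ask for a training loss within a small constant of the global minimum. For every fixed $T$, we construct problems with $d$ parameters, $\Theta(d)$ qubits and $\Theta(d)$ nodes, each holding one amplitude-encoded example, that cost $\Theta(d^{2+1/(2^T-1)})$ bits with $T$ synchronizations. One more synchronization lowers the cost to $O(d^2)$ bits, and a single one suffices if $O(d^2)$ qubits may be uploaded. Conversely, we give a scheme that trains every $N$-qubit QNN on every dataset with $\tilde O(Nd(1+\min\{Q,d\}/T))$ bits. When $N$, $d$ and $Q$ have the same order, the worst-case cost is $\tilde\Theta(d^3)$ for $T=1$ and $\tilde\Theta(d^2)$ for $T\ge d$, and attaining the latter requires $\Omega(\log\log d)$ synchronizations. For data encoded in computational basis states, one synchronization already attains it.

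## I. Introduction

Large learning models are trained on many machines, and the resulting speedup is limited by how much and how often the machines communicate. The same approach is attractive for variational quantum algorithms, since one quantum processor works through a large dataset slowly.

Du, Qian and Tao [1] proposed QUDIO for this purpose. Each of $Q$ nodes performs $W$ local updates on its share of the data, a classical server averages the parameters, and this is repeated $T$ times. They proved a convergence bound for the gradient norm and argued that the small number of parameters removes the communication bottleneck. Their experiments, however, lose accuracy when synchronization becomes rare. Later proposals reduce the synchronization frequency by reshuffling Hamiltonian terms [2], or combine local models after a single round [3].

It has remained unclear whether this loss is a defect of local gradient steps and averaging, or a limit of the architecture. Oracle lower bounds for distributed optimization [4] and for variational algorithms [5] do not decide this, because they do not apply to nodes that know their data completely. Known quantum communication advantages in learning concern circuits whose layers belong to different parties, or the estimation and comparison of gradients [6,7]. Moreover, the basic classical model suggests that there is no such limit. If each example has $N$ bits, the server can collect $\tilde O(d)$ random examples in one round and train on them (see, e.g., [8]).

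Here we show that a limit does exist for amplitude-encoded data, the encoding used in [1]. For every fixed $T$ we construct problems on which $T$ synchronizations cost polynomially more bits than $T+1$, and we determine their cost up to a constant factor (Theorem 1). The lower bound is unconditional and covers every local optimizer and aggregation rule. It concerns specially constructed circuits and near-minimal training loss, rather than stationarity.

We also give a computationally unbounded scheme for all QNNs and datasets (Theorem 2). When $N$, $d$ and $Q$ have the same order, it is optimal up to logarithms both at $T=1$ and at $T\ge d$. For intermediate $T$, our two worst-case bounds do not match.

Several ingredients have precedents. The hard examples are phase states read with side information, as in hidden matching [9]. The quadratic cost of describing them is related to the memory bound for exact simulation of stabilizer measurements in [10]. The layered construction follows the spirit of pointer chasing [11] and of multiparty round elimination [12], where exponents that decay exponentially with the number of rounds also occur. The upper bound combines Aaronson's classical descriptions of quantum states [13,14], multiplicative weights [15] and randomized multilevel estimation [16].

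Section II defines the model. Section III presents the hierarchy, Section IV the general scheme, and Section V the remaining questions. The proofs are in the appendices.

## II. Distributed training schemes

A QNN on $N$ qubits outputs $h(\theta,\rho)=\mathrm{Tr}(OU(\theta)\rho U(\theta)^\dagger)$, where $0\preceq O\preceq\mathbb I$. Each of its $d$ parameters drives one Pauli rotation, and its fixed gates are arbitrary. The QNN is public.

Node $i$ holds a classical description of a dataset $\mathcal D_i$ of examples $(\rho,y)$ with $y\in[0,1]$. The sizes $|\mathcal D_i|$ are public. With $\mathcal D$ the pooled dataset, we use the loss of [1] without the regularizer,
$$\mathcal L(\theta)=\frac1{2|\mathcal D|}\sum_{(\rho,y)\in\mathcal D}\big(h(\theta,\rho)-y\big)^2 .$$

A *scheme with $T$ synchronizations* may use public and private randomness. It repeats the following three steps $T$ times.

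1. The server assigns each node a message length, possibly zero, depending on the public randomness and all earlier messages.
2. The nodes simultaneously upload bit strings of these lengths, computed in any way from what they know.
3. The server broadcasts the messages free of charge.

The server then outputs $\hat\theta$ as a function of the messages and the randomness. The *cost* is the maximum total number of uploaded bits. The scheme *trains* a dataset if $\mathcal L(\hat\theta)\le\min\mathcal L+\epsilon$ with probability at least $2/3$. Unless stated otherwise, $\epsilon=1/200$.

We write $\mathcal C_T(N,d,Q)$ for the least cost that suffices to train all datasets, in the worst case over problems with at most $N$ qubits, $d$ parameters and $Q$ nodes. A tilde hides powers of $\log(Nd/\epsilon)$.

**Remark.** In QUDIO the server distributes the data but never consults it during training. Its training phase is therefore such a scheme for every $W$, shot number and noise rate, and it uploads $QdT$ angles.

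## III. A synchronization hierarchy for QNNs

### A. The construction of the examples

Let $\mathbb F$ be the field with $q=2^r$ elements, and let $\chi(s)=(-1)^{\mathrm{tr}\,s}$, where $\mathrm{tr}$ is the trace to $\mathbb F_2$. A *lock* of type $(n,r,J)$, with $J$ a power of two, is a tuple $X=(A_1,\dots,A_J)$ of matrices in $\mathbb F^{n\times n}$. Its description has $|X|=Jn^2r$ bits, while its state
$$|X\rangle=\bigotimes_{j=1}^J q^{-n/2}\sum_{x\in\mathbb F^n}\chi(x^\top A_jx)\,|x\rangle$$
has $Jnr$ qubits.

A *key* is a triple $\kappa=(j,a,z)\in[J]\times\mathbb F^n\times\mathbb F^n$ with $a_1=1$ and $z^\top a=0$. By dropping $a_1$ and $z_1$, we identify keys with all strings of $k=\log_2J+2(n-1)r$ bits. The key is *valid* if $z=(A_j+A_j^\top)a$, and its *content* is then the $r$-bit string $\sigma=a^\top A_ja$.

A valid key extracts its content from $|X\rangle$ with certainty. In block $j$, write $x=x'+sa$ with $s=x_1$ and $x'_1=0$. Then
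$$x^\top A_jx=x'^\top A_jx'+s\,z^\top x'+s^2\sigma .$$
After multiplication by the phase $\chi(s\,z^\top x')$, the register $s$ is in the state $q^{-1/2}\sum_s\chi(s^2\sigma)|s\rangle$. These $q$ states are orthonormal, so measuring in their basis gives $\sigma$. We call this procedure, which is defined for every key, the *readout*.

The *lock distribution* is uniform on the pairs $(X,\kappa)$ with $\kappa$ valid. Each $X$ has exactly one valid key per pair $(j,a)$. For uniform $A_j$, the vector $(A_j+A_j^\top)a$ is uniform on $a^\perp$. Hence both marginals are uniform.

### B. The construction of the training problem

Fix $T$ and a power of two $\Gamma$. Set
$$m_{T+1}=1,\qquad m_\ell=\Gamma m_{\ell+1}^2,\qquad m=m_1=\Gamma^{2^T-1},\qquad G_\ell=m/m_\ell .$$
Put $k_{T+1}=1$. For $\ell=T,\dots,1$, the locks of level $\ell$ have type
$$r_\ell=k_{\ell+1},\qquad n_\ell=\lceil m_\ell/r_\ell\rceil,\qquad J_\ell=G_\ell,$$
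and $k_\ell$ is their key length.

**The dataset.** Take a balanced tree with $G_\ell$ vertices at depth $\ell=1,\dots,T+1$, and attach $20000\,T$ nodes to each of its $m$ leaves. Each vertex at depth $\ell$ receives an independent uniform *secret* of $k_\ell$ bits. Let $u$ be the list of all secrets.

Given $u$, the nodes' inputs are independent. If the secrets on the path to a node are $u_1,\dots,u_{T+1}$, its input is generated from $\sigma_0=0$ by
$$\kappa_\ell=u_\ell\oplus\sigma_{\ell-1}\quad(\ell\le T),\qquad y=\kappa_{T+1}=u_{T+1}\oplus\sigma_T. \tag{1}$$
Here $X_\ell$ is drawn from the lock distribution conditioned on $\kappa_\ell$, and $\sigma_\ell$ is the content.

The node's single example has label $y$. Its state consists of $|X_1\rangle\cdots|X_T\rangle$, the name of its leaf, and ancillas in $|0\rangle$. This is the amplitude encoding of a vector with entries in $\{0,\pm1\}$. The node is not told the keys or the secrets.

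**The QNN.** There is one parameter for each bit of $u$. It applies $\mathrm R_{\mathrm Y}(\theta_j)$ to its own ancilla, which is afterwards used only as a control. Controlled on the value $b$ of these ancillas and on the leaf, the fixed gates carry out Eq. (1) coherently. They use $b$ in place of $u$ and obtain each $\sigma_\ell$ by the readout. The operator $O$ measures the final bit. At $\theta=\pi u$ the output equals $y$ with certainty, so $\min\mathcal L=0$.

**Theorem 1.** *There are absolute constants $C_0,c>0$ such that the following holds for all $T\ge1$ and all powers of two $\Gamma\ge2^{C_0T}$. In the problem above, $N$, $d$ and $Q$ lie between $m$ and $O(Tm)$. There is a family $\mathcal P$ of its datasets with these properties.*

*(i) With $T$ synchronizations, training all datasets in $\mathcal P$ costs at least $c\,4^{-T}m^{2+1/(2^T-1)}$ bits, and $O(m^{2+1/(2^T-1)})$ bits suffice.*

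*(ii) With $T+1$ synchronizations, $O(Tm^2)$ bits suffice.*

*(iii) If the nodes may upload qubits to a quantum server, one synchronization and $O(Tm^2)$ qubits suffice.*

The proof is in Appendix A. The exponent arises as follows. Once the secrets above depth $\ell$ are public, three locks per vertex reveal the secrets at depth $\ell$. To advance two levels in one round, the server needs about one level-$\ell$ lock for every vertex at depth $\ell+1$. This costs about $m^2m_\ell/m_{\ell+1}^2=m^2\Gamma$ bits, whichever level is chosen. The main task is to rule out all other strategies, including those that describe deeper locks early.

The theorem has three consequences. First, for fixed $T$ the average node must upload polynomially more bits than there are parameters. No choice of $W$, optimizer or aggregation rule repairs a scheme that uploads only angles of polylogarithmic precision. Second, every additional synchronization gives a polynomial saving on some problem. Third, on these problems one quantum upload is cheaper than $T$ classical synchronizations.

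## IV. Training arbitrary QNNs with few bits

Each node can summarize its whole loss landscape in $\tilde O(Nd)$ bits, by listing $\tilde O(N)$ grid points at which a public prediction needs correcting [13,14]. Collecting $\tilde O(d)$ such summaries gives a one-round scheme, but its cost is $\tilde O(Nd^2)$.

To do better, the server keeps a distribution over a parameter grid $\Theta$. Each node keeps a public *sketch*, which it refines at increasing levels of reliability relative to a reference distribution $\nu$. Cheap refinements can be wrong on rare grid points, including the optimum. Occasional expensive refinements remove the resulting bias. Algorithm 1 gives the procedure for $T\ge2$. The refinements and the constants $S,\ell_*,\alpha,\gamma,R$ are defined in Appendix B.

> **Algorithm 1.** Start with empty sketches and the uniform distribution $\mu_1$ on $\Theta$. For $s=1,\dots,S$:
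>
> 1. If step $s$ opens a batch, set $\nu=\mu_s$.
> 2. Publicly draw a node $i_s$ with probability $|\mathcal D_i|/|\mathcal D|$. Independently draw $\Lambda_s\in\{0,\dots,\ell_*\}$ with $\Pr(\Lambda_s\ge\ell)=2^{-\ell}$.
> 3. Node $i_s$ refines its sketch at levels $\ell=0,\dots,\Lambda_s$. Let $f_s^\ell$ be the landscape predicted after level $\ell$.
> 4. Let $\Delta_s^\ell=f_s^\ell-f_s^{\ell-1}$ where this exceeds $2\gamma$ in absolute value, and $\Delta_s^\ell=0$ elsewhere.
> 5. Set $g_s=f_s^0+\sum_{\ell=1}^{\Lambda_s}2^\ell\Delta_s^\ell$ and $\mu_{s+1}\propto\mu_se^{-\alpha g_s}$.
> 6. Close the batch if the sum of $2^{\Lambda}$ over its steps has reached $R$.
>
> Output a sample from $\mu_s$ for a uniformly random $s\in[S]$.

**Theorem 2.** *For every QNN, every $T\ge1$ and every $\epsilon\in(0,1/2)$, there is a scheme with $T$ synchronizations that trains all datasets to accuracy $\epsilon$ at cost*
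$$\tilde O\!\left(\frac{Nd}{\epsilon^4}\left(1+\frac{\min\{Q,\,d/\epsilon^2\}}{T}\right)\right).$$

The cost is independent of the number of examples and only polylogarithmic in the feature dimension $2^N$. Combining Theorems 1 and 2 with the known complexity of matrix singularity [17,18] gives the following, proved in Appendix C.

**Corollary 1.** *Let $D=\min\{N,d,Q\}$ be sufficiently large. For every $T$,*
$$\mathcal C_T(N,d,Q)\ \ge\ \max\Big\{\Omega(D^2),\ 2^{-O(2^T)}D^{2+1/(2^T-1)}\Big\}.$$
*In particular, let $N,Q=\Theta(d)$. Then $\mathcal C_1=\tilde\Theta(d^3)$, and $\mathcal C_T=\tilde\Theta(d^2)$ for $T\ge d$. Moreover, $\mathcal C_T=\tilde O(d^2)$ requires $T\ge\frac12\log_2\log_2d-O(1)$.*

**Remark.** The bound $\Omega(D^2)$ already holds when all examples are computational basis states. For such data, uploading $\tilde O(d)$ random examples with rounded labels costs $\tilde O(Nd)$ bits, and suffices by Hoeffding's inequality on the grid. Thus, for basis-encoded data and $N,Q=\Theta(d)$, further synchronizations save at most logarithmic factors in the worst case.

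## V. Discussion and conclusion

A small number of parameters does keep the communication of distributed QNN training polynomial, as suggested in [1]. With amplitude-encoded data and a classical server, however, no bounded number of synchronizations attains the optimal number of bits.

Three questions remain. First, the exponent $2+1/(2^T-1)$ is exact for our family, but for fixed $T\ge2$ the worst-case exponent could be as large as $3$. Second, our lower bounds depend on $\min\{N,d,Q\}$ and do not match Theorem 2 when $d\gg N$. Third, the results concern global training and information alone. The lower bounds do not restrict finding stationary points or training a particular hardware-efficient ansatz, and Algorithm 1 uses exponential computation. It would be useful to know whether a similar hierarchy appears in efficiently trainable models.

## Appendix A: The proof of Theorem 1

Part 1 collects elementary facts. Part 2 proves the theorem from a lemma about one lock, and Part 3 proves that lemma.

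### 1. Basic notations and concepts

**Sizes.** For large $C_0$ we have $\log_2m\le2^T\log_2\Gamma\le\sqrt\Gamma$. Downward induction then gives, for $\ell\le T$,
$$k_\ell\le3m_\ell,\qquad n_\ell\ge\Gamma/3,\qquad \Gamma\le m_\ell\le n_\ell r_\ell\le2m_\ell .$$
Since $|X_\ell|=G_\ell(n_\ell r_\ell)^2/r_\ell$ and $r_\ell\le3m_{\ell+1}$, it follows that
$$G_\ell|X_\ell|\le4m^2,\qquad G_{\ell+1}|X_\ell|\ge m^2\Gamma/3,\qquad|X_T|=m\Gamma. \tag{A1}$$
Also $m\le d=\sum_\ell G_\ell k_\ell\le4Tm$ and $Q=20000\,Tm$. The locks occupy at most $2Tm$ qubits, and all other registers occupy $O(Tm)$.

**Classification error.** Let $\mathrm{err}(\theta)$ be the average of $|h(\theta,\rho)-y|$ over the dataset. Then $\mathcal L\ge\mathrm{err}^2/2$. The labels are binary and the parameter qubits act only as controls. Hence
$$\mathrm{err}(\theta)=\mathbb E_b\,\mathrm{err}(\pi b), \tag{A2}$$
where the bits $b_j$ are independent with means $\sin^2(\theta_j/2)$.

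**The family $\mathcal P$.** Fix three *delegates* among the nodes below each internal vertex. Let $\mathcal P$ consist of the datasets generated by outcomes with the following property. For every vertex at depth $\ell\le T$, its secret is the only string $w$ such that $w\oplus\sigma_{\ell-1}$ is valid for $X_\ell$ at all three delegates.

Conditioned on $(j,a,z)$ being valid, any other fixed key $(j',a',z')$ is valid with probability at most $q^{-(n-2)}$. Indeed, the probability is $q^{-(n-1)}$ if $j'\ne j$, and zero if $(j',a')=(j,a)$. In the remaining case $a$ and $a'$ are linearly independent, so $(A_j+A_j^\top)a'$ is uniform on an affine space of dimension $n-2$. With $q_\ell=2^{r_\ell}$, the property therefore fails with probability at most
$$\sum_{\ell\le T}G_\ell\,2^{k_\ell}q_\ell^{-3(n_\ell-2)}=\sum_{\ell\le T}G_\ell^2\,q_\ell^{-(n_\ell-4)}\le Tm^22^{-\Gamma/2}\le0.01 .$$

**Inputs.** The state $|X\rangle$ determines $\chi(\lambda^2x^\top A_jx)$ for all $\lambda$ and $x$, and hence the quadratic forms $x^\top A_jx$. Validity and content depend only on these forms. In the upper bounds a node may thus upload any matrices with the right forms. In the lower bound we give each node the full input $(X_1,\dots,X_T,y)$, which can only help it.

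### 2. Proof details

We write $\mathrm{TV}$ for total variation distance and $H$ for entropy.

**Lemma 1.** *Let $(X,\kappa)$ follow the lock distribution with $n\ge448$. Let $Z$ be a function of $X$, and let $\sigma'$ be uniform and independent of $(X,\kappa)$. For an absolute constant $C$,*
$$\mathrm{TV}\big((Z,\kappa,\sigma),(Z,\kappa,\sigma')\big)\le C\,\frac{H(Z)}{|X|}+2^{-nr/224}.$$

*Proof of Theorem 1.* We begin with the three upper bounds. In each of them the server recovers $u$ and outputs $\pi u$.

For (ii), in round $\ell\le T$ the delegates of each depth-$\ell$ vertex upload $X_\ell$ and $\sigma_{\ell-1}$. They can compute $\sigma_{\ell-1}$ because the secrets above them are already public. By the definition of $\mathcal P$, this reveals the secrets at depth $\ell$. By (A1), it costs $O(m^2)$ bits. In round $T+1$, one node per leaf uploads $y\oplus\sigma_T$.

For (i), omit round $T+1$. Instead, one node per leaf uploads $X_T$, $\sigma_{T-1}$ and $y$ in round $T$. The total cost is $O(m^2\Gamma)$, and $m^2\Gamma=m^{2+1/(2^T-1)}$.

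For (iii), each delegate at depth $\ell$ uploads $X_\ell$ and a copy of its example state, and one node per leaf uploads its state and label. The server descends the tree and obtains the contents by the readout. There are at most $2m$ vertices, so the cost is $O(Tm^2)$.

For the lower bound, suppose that a scheme with $T$ synchronizations and cost $B\le c\,4^{-T}m^2\Gamma$ trains $\mathcal P$. Extend it arbitrarily to other inputs.

*The reduction to one leaf.* On success, $\mathrm{err}(\hat\theta)\le0.1$. Over the random dataset we thus have $\mathbb E\,\mathrm{err}(\hat\theta)\le\frac23(0.1)+\frac13+0.01=0.41$. Draw $\hat b$ from $\hat\theta$ as in (A2), and fix all coins so that $\mathbb E\,\mathrm{err}(\pi\hat b)\le0.41$. The scheme is now deterministic.

Let $\mathrm{err}_v(b,u)$ be the expected error of $\pi b$ on a fresh example generated at leaf $v$ from the secrets $u$. For fixed $b$ and $u$, the quantity $\mathrm{err}(\pi b)$ is an average of $Q$ independent variables in $[0,1]$, with mean $\frac1m\sum_v\mathrm{err}_v(b,u)$. Hoeffding's bound for the expected maximum over the $2^d$ strings $b$ gives
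$$\frac1m\sum_v\mathbb E\,\mathrm{err}_v(\hat b,u)\le0.41+\sqrt{\frac{d\ln2}{2Q}}\le0.42 .$$

For a leaf $v$, let $V_\ell$ be the set of nodes below its ancestor at depth $\ell$. Truncate the scheme by stopping, with a fixed output, before any round that would bring the total upload of some $V_{\ell+1}$, $1\le\ell\le T$, above
$$B_\ell=100\,TB/G_{\ell+1}.$$
This is again a scheme, because the lengths are known before each round. In every execution, at most a $1/(100T)$ fraction of the vertices at each depth exceed their budget. Hence there is a leaf $v$ whose truncated scheme satisfies
$$\mathbb E\,\mathrm{err}_v(\hat b,u)\le0.43. \tag{A3}$$
Fix this leaf and this scheme, and let $u_1,\dots,u_{T+1}$ be the secrets on the path to $v$.

*The hybrid distributions.* For $0\le t\le T+1$, define $P_t$ as follows. The list $u$ is drawn as before. For every $\ell>t$, each node in $V_\ell$ uses its own independent uniform string in place of $u_\ell$. Thus $P_{T+1}$ is the true distribution. Under every $P_t$, the inputs are independent given $u$.

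Let $\Pi_t$ be the transcript of the first $t$ rounds. Let $R_i(\Pi_t)$ be the set of inputs on which node $i$, shown the earlier rounds of $\Pi_t$, sends the messages recorded in $\Pi_t$. Then
$$P_t(u,\Pi_{t'})=P(u)\prod_iP_t\big(R_i(\Pi_{t'})\mid u\big)\quad\text{for all }t'. \tag{A4}$$
Only the factors with $i\in V_{t+1}$ differ between $P_t$ and $P_{t+1}$. For $0\le t\le T$, define
$$\lambda_i^t=\frac{P_{t+1}(R_i(\Pi_t)\mid u)}{P_t(R_i(\Pi_t)\mid u)},\qquad\varphi_t=\min\Big\{1,\sum_{i\in V_{t+1}}(1-\lambda_i^t)_+\Big\},\qquad e_t=\mathbb E_{P_t}\varphi_t .$$
The laws of $(u,\Pi_t)$ under $P_t$ and $P_{t+1}$ are at distance
$$\mathbb E_{P_t}\Big(1-\prod_{i\in V_{t+1}}\lambda_i^t\Big)_+\le e_t. \tag{A5}$$
Clearly $e_0=0$. We claim that, for $1\le t\le T$,
$$e_t\le3e_{t-1}+2C\,B_t/|X_t|+2Q\,2^{-\Gamma/224}. \tag{A6}$$

*The elimination of one round.* Let $\mathcal E$ be the set of pairs $(u,\Pi_{t-1})$ in the support of $P_{t-1}$ with $\lambda_i^{t-1}\ge1/2$ for all $i\in V_t$. On the rest of the support, $\varphi_{t-1}\ge1/2$. Hence $P_{t-1}(\mathcal E^c)\le2e_{t-1}$.

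Consider the function of $(u,\Pi_{t-1})$ that equals $\mathbb E_{P_t}[\varphi_t\mid u,\Pi_{t-1}]$ on $\mathcal E$ and $1$ elsewhere. Its mean under $P_t$ is at least $e_t$. By (A5) at index $t-1$, its means under $P_t$ and $P_{t-1}$ differ by at most $e_{t-1}$. Therefore
$$e_t\le3e_{t-1}+\sum_{i\in V_{t+1}}\ \sum_{(u,\Pi_{t-1})\in\mathcal E}P_{t-1}(u,\Pi_{t-1})\,\mathbb E_{P_t}\big[(1-\lambda_i^t)_+\mid u,\Pi_{t-1}\big]. \tag{A7}$$

Fix $i\in V_{t+1}$. Its message in round $t$ partitions $R=R_i(\Pi_{t-1})$ into cells $R'$. The conditional expectation in (A7) equals
$$\frac{\sum_{R'}\big(P_t(R'\mid u)-P_{t+1}(R'\mid u)\big)_+}{P_t(R\mid u)} .$$
On $\mathcal E$ the denominator is at least $P_{t-1}(R\mid u)/2$, which cancels the $i$th factor of $P_{t-1}(u,\Pi_{t-1})$ in (A4). The $i$th summand in (A7) is thus at most $2\zeta_i$, where
$$\zeta_i=\sum_{u,\Pi_{t-1}}P(u)\prod_{i'\ne i}P_{t-1}\big(R_{i'}(\Pi_{t-1})\mid u\big)\sum_{R'}\big(P_t(R'\mid u)-P_{t+1}(R'\mid u)\big)_+ .$$

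*The bound for one node.* Consider the experiment in which node $i$ draws its input as in $P_{t+1}$ and all other nodes draw theirs as in $P_{t-1}$. Only node $i$ uses $u_t$ and $u_{t+1}$. By its formula, $\zeta_i$ is the distance between the law of
$$(u,\ \Pi_{t-1},\ \text{the round-}t\text{ message of node }i)$$
in this experiment and the same law with the entry $u_{t+1}$ independently resampled.

Let $Y$ consist of all secrets except $u_t$ and $u_{t+1}$, the inputs of the other nodes, and node $i$'s variables $\kappa_{t+1}$, $y$ and $X_\ell$ for $\ell\ne t$. By Eq. (1), $u_t$ and $u_{t+1}$ act as one-time pads. Each of $\kappa_t$ and $\kappa_{t+1}$ is therefore uniform and independent of everything generated before it. The later variables are generated from $\kappa_{t+1}$, the other secrets and fresh randomness. It follows that $(X_t,\kappa_t)$ has the lock distribution and is independent of $Y$.

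Let $Z_i$ be the concatenation of node $i$'s first $t$ messages. Given $Y$, it is a function of $X_t$. It is also prefix-free, since each message length is determined by $Y$ and the preceding messages. Thus $H(Z_i\mid Y)\le\mathbb E|Z_i|$.

The triple $(Y,Z_i,\kappa_t)$ determines $\Pi_{t-1}$, the round-$t$ message of node $i$, and $u_t=\kappa_t\oplus\sigma_{t-1}$. The remaining secret is $u_{t+1}=\kappa_{t+1}\oplus\sigma_t$. Lemma 1, applied for each value of $Y$, gives
$$\zeta_i\le C\,\mathbb E|Z_i|/|X_t|+2^{-\Gamma/224}.$$
In this experiment the joint law of the inputs is that of $P_{t-1}$, whichever $i$ was chosen. The truncation therefore gives $\sum_{i\in V_{t+1}}\mathbb E|Z_i|\le B_t$. This proves (A6).

*Conclusion.* By (A1), $B_t/|X_t|\le300\,TB/(m^2\Gamma)\le300\,cT4^{-T}$. Iterating (A6) yields
$$e_T\le3^T\big(600\,CcT4^{-T}+2Q\,2^{-\Gamma/224}\big)\le0.02$$
for small $c$ and large $C_0$.

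Under $P_T$, the bit $u_{T+1}$ is independent of the other secrets and the transcript. Flipping it flips the label of a fresh example at $v$ and leaves the state unchanged. Hence $\mathbb E_{P_T}\mathrm{err}_v(\hat b,u)=1/2$. By (A5), the true expectation is at least $0.48$, contradicting (A3). ∎

### 3. Proof of Lemma 1

The proof rests on a moment bound, in which characteristic two is essential.

**Lemma 2.** *Let $g:\mathbb F^n\times\mathbb F^n\to[-1,1]$ and $\lambda\in\mathbb F\setminus\{0\}$, and put*
$$\Phi(A)=q^{-n}\sum_{a\in\mathbb F^n}g\big(a,(A+A^\top)a\big)\,\chi(\lambda\,a^\top Aa).$$
*For uniform $A$ and every even $p\ge2$, we have $\mathbb E\,\Phi(A)^p\le q^{2p^2-np/28}$.*

*Proof.* Rescaling $A$ and the second argument of $g$, assume $\lambda=1$. Expand $g(a,z)=\sum_w\hat g_a(w)\chi(w^\top z)$. By Parseval's identity, $\sum_w\hat g_a(w)^2\le1$ for every $a$.

Let $\mathbf a,\mathbf w\in\mathbb F^{p\times n}$ have rows $a_i,w_i$, and put $\Psi(\mathbf a,\mathbf w)=\prod_i|\hat g_{a_i}(w_i)|$. Expanding the power and averaging over $A$ gives
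$$\mathbb E\,\Phi^p\le q^{-np}\sum_{\mathbf a^\top\mathbf a+\mathbf a^\top\mathbf w+\mathbf w^\top\mathbf a=0}\Psi(\mathbf a,\mathbf w). \tag{A8}$$

*Covering the solutions.* For each solution, the $n$ pairs of corresponding columns of $\mathbf a$ and $\mathbf w$ span a subspace $V_0\subseteq\mathbb F^p\times\mathbb F^p$. Any two of its elements $(\xi,\eta)$ and $(\xi',\eta')$ satisfy
$$\xi^\top\xi'+\xi^\top\eta'+\eta^\top\xi'=0 .$$
Let $U$ be the first projection of $V_0$. Choose a $p\times p$ matrix $M$ with $(\xi,M\xi)\in V_0$ for all $\xi\in U$. The displayed identity shows that the form $\mathbb I+M+M^\top$ vanishes on $U\times U$, and that $(0,\eta)\in V_0$ implies $\eta\in U^\perp$. Hence $V_0$ lies in
$$V=\{(\xi,\eta):\ \xi\in U,\ \eta-M\xi\in U^\perp\}.$$
There are at most $q^{2p^2}$ pairs $(U,M)$. It suffices to show, for each such pair, that the sum $\Sigma$ of $\Psi$ over $V^n$ is at most $q^{np-np/28}$. Write $e=p-\dim U$.

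*The case $e\ge p/14$.* There are $q^{n(p-e)}$ choices of $\mathbf a$, and $q^{ne}$ choices of $\mathbf w$ for each. Since $\sum_{\mathbf w}\Psi^2\le1$, Cauchy–Schwarz gives $\Sigma\le q^{np-ne/2}$, as required.

*The case $e<p/14$.* Choose disjoint sets $I,I'\subseteq[p]$ of the largest common size $\varrho\ge0$ for which the submatrix $M_{I,I'}$ is invertible. Let $K$ be the remaining indices. For distinct $i,j\in K$, maximality forces the minor with rows $I\cup\{i\}$ and columns $I'\cup\{j\}$ to vanish. Therefore
$$M_{K,K}-M_{K,I'}M_{I,I'}^{-1}M_{I,K}$$
is diagonal.

In characteristic two, a diagonal matrix plus its transpose is zero. So $(M+M^\top)_{K,K}$ has rank at most $2\varrho$. Also, $\mathbb I+M+M^\top$ has rank at most $2e$, because it vanishes on $U\times U$. Their sum on $K\times K$ is the identity, so $p-2\varrho\le2\varrho+2e$. Consequently
$$\varrho-2e\ge p/4-5e/2\ge p/14 .$$

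For $L\subseteq[p]$, let $\delta(L)$ be the dimension of the space of pairs in $V$ with both components supported on $L$. The map $(\xi,\eta)\mapsto\eta-M\xi$ sends this space into $U^\perp$, and its kernel has dimension at most $|L|-\mathrm{rank}\,M_{L^c,L}$. For $L=I'$ this gives
$$\delta(L)\le e+|L|-\varrho,\qquad\delta(L^c)\le e+|L^c| .$$

Factor $\Psi=\Psi_L\Psi_{L^c}$ according to the rows. Each assignment of the rows in $L$ has at most $q^{n\delta(L^c)}$ extensions in $V^n$. The sum of $\Psi_L^2$ over all such assignments is at most $q^{n|L|}$. The same holds with $L$ and $L^c$ exchanged. Cauchy–Schwarz now gives
$$\Sigma\le q^{n(p+\delta(L)+\delta(L^c))/2}\le q^{np-n(\varrho-2e)/2}\le q^{np-np/28}.\qquad∎$$

*Proof of Lemma 1.* Take $p=2\lfloor n/224\rfloor$, so that $n/224\le p\le n/112$. Lemma 2 gives $(\mathbb E\,\Phi^p)^{1/p}\le q^{-n/56}$.

The pair $(j,a)$ is independent of $X$. Fix $j$ and a value of $Z$. Let $f$ be the density of the conditional law of $A_j$ relative to the uniform law, and let $\Delta=\mathbb E f\ln f$. Split $f$ at the threshold $\vartheta=q^{np/112}$.

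Since $x\ln x-x+1\ge0$, the part where $f>\vartheta$ has mass at most $\Delta/(\ln\vartheta-1)=O(\Delta/(n^2r))$. It contributes at most this mass to the distance.

For the other part, $f'=f\,\mathbf 1[f\le\vartheta]$, Hölder's inequality gives
$$|\mathbb E f'\Phi|\le(\mathbb E f'\Phi^p)^{1/p}\le\vartheta^{1/p}q^{-n/56}=q^{-n/112}.$$
Let $\omega(a,z,\sigma)$ be the subprobability law induced by $f'$, and let $\hat\omega_\lambda(a,z)=\sum_\sigma\omega(a,z,\sigma)\chi(\lambda\sigma)$. Take $g$ to be the sign of $\hat\omega_\lambda$ where $a_1=1$, and zero elsewhere. For $\lambda\ne0$ this gives
$$\sum_{a,z}|\hat\omega_\lambda(a,z)|=q\,\mathbb E f'\Phi\le q^{1-n/112}.$$
By Fourier inversion in $\sigma$, this part contributes at most $\sum_{\lambda\ne0}\sum_{a,z}|\hat\omega_\lambda|\le q^{2-n/112}\le q^{-n/224}$.

Finally, the average of $\Delta$ over $Z$ and $j$ is $J^{-1}\sum_jI(A_j;Z)$. This is at most $H(Z)/J$, because the matrices are independent. ∎

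## Appendix B: The proof of Theorem 2

### 1. Sketches and refinements

Every partial derivative of $\mathcal L$ is at most $1/2$ in absolute value. A grid $\Theta$ of spacing at most $\epsilon/d$ therefore contains a point with loss within $\epsilon/4$ of the minimum, and we may take $\ln|\Theta|=O(d\log(d/\epsilon))$. Set
$$\alpha=\frac{\epsilon}{60},\quad S=\Big\lceil\frac{\ln|\Theta|}{\alpha^2}\Big\rceil,\quad\ell_*=\lceil\log_2\log_2|\Theta|\rceil,\quad\gamma=\frac{\alpha}{\ell_*+2},\quad M=\Big\lceil\frac{8(N+1)}{\gamma^2}\Big\rceil .$$

Let $\tau_i$ be the average over $\mathcal D_i$ of the $(2N+2)$-qubit states $(\rho\otimes\mathrm{diag}(1-y,y))^{\otimes2}$, and let
$$E_\theta=\big(U(\theta)^\dagger OU(\theta)\otimes\mathbb I-\mathbb I\otimes|1\rangle\langle1|\big)^{\otimes2}.$$
Then $\|E_\theta\|\le1$. With $f_i(\theta)=\mathrm{Tr}(E_\theta\tau_i)$, we have $F:=2\mathcal L=\sum_i\frac{|\mathcal D_i|}{|\mathcal D|}f_i$.

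A *sketch* is a list of pairs $(\theta,\varsigma)\in\Theta\times\{\pm1\}$. It represents the state $\hat\tau\propto\exp(\frac\gamma2\sum\varsigma E_\theta)$ and predicts the landscape $\mathrm{Tr}(E_\theta\hat\tau)$. A *correction* toward a state $\tau$ appends a pair with $\varsigma\,\mathrm{Tr}(E_\theta(\tau-\hat\tau))>\gamma$.

**Lemma 3** (cf. [14]). *Starting from the empty sketch, at most $M$ corrections toward a fixed state are possible.*

*Proof.* The relative entropy of $\tau$ with respect to $\hat\tau$ is nonnegative and starts below $2N+2$. By the Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$, a correction changes it by at most
$$-\tfrac\gamma2\varsigma\,\mathrm{Tr}(E_\theta(\tau-\hat\tau))+\tfrac{\gamma^2}4\le-\tfrac{\gamma^2}4.\qquad∎$$

Each node first makes corrections toward $\tau_i$ privately, until none is possible. We call the resulting state $\tilde\tau_i$ its *summary*. It predicts $f_i$ within $\gamma$ on all of $\Theta$. The node's public sketch starts empty, is corrected toward $\tilde\tau_i$, and is never reset. Both belong to the family $\mathcal H$ of sketches of length at most $M$, and $\ln|\mathcal H|\le M\ln(2|\Theta|+1)$.

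The *error set* of two sketches is the set of grid points where their predictions differ by more than $\gamma$. There are at most $|\mathcal H|^2$ such sets. For any distribution $\nu$ and any $\delta>0$, sampling from $\nu$ and a union bound give a list of $\lceil(2\ln|\mathcal H|+1)/\delta\rceil$ points that meets every error set of $\nu$-measure at least $\delta$. Fix one such public list for each $(\nu,\delta)$.

For $T\ge2$, put
$$R=\frac{10S(\ell_*+2)}{\lfloor T/2\rfloor},\qquad\delta_\ell=\alpha^2e^{-R-2^{\ell+2}} .$$
To *refine at level $\ell<\ell_*$*, a node repeatedly uploads the first available correction in the list for $(\nu,\delta_\ell)$, until none remains. The error set of its sketch and its summary then has $\nu$-measure less than $\delta_\ell$. At level $\ell_*$ the list is all of $\Theta$, so the error set becomes empty. In both cases a correction costs $O(R+2^\ell+\log(Nd/\epsilon))$ bits.

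### 2. Proof details

For $T=1$, draw $S$ nodes as in Algorithm 1 and collect their summaries. This costs $O(\min\{Q,S\}M\log|\Theta|)$ bits. By Hoeffding's inequality, with probability at least $2/3$ the average prediction is within $3\alpha+\gamma$ of $F$ on all of $\Theta$. Its minimizer is then $\epsilon$-optimal.

For $T\ge2$, we first analyze Algorithm 1 without a limit on rounds or bits.

*Accuracy.* We have $|g_s|\le4\cdot2^{\Lambda_s}$ and $\alpha\le1/8$, so $\mu_{s+1}\le e^{2^{\Lambda_s}}\mu_s$. The batching rule then ensures $\mu_s\le e^R\nu$.

The function $\Delta_s^\ell$ vanishes outside the error sets of levels $\ell-1$ and $\ell$. Its support therefore has $\mu_s$-measure at most $2\alpha^2e^{-2^{\ell+1}}$. If $\ell\le\Lambda_s$ is the largest level with $\Delta_s^\ell(\theta)\ne0$, then $\alpha|g_s(\theta)|\le2^\ell$. Hence
$$\mathbb E_{\mu_s}e^{-\alpha g_s}\le\mathbb E_{\mu_s}e^{-\alpha f_s^0}+\sum_{\ell\ge1}2\alpha^2e^{-2^\ell}\le1-\alpha\,\mathbb E_{\mu_s}f_s^0+2\alpha^2 .$$
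Let $\theta^*$ minimize $F$ on $\Theta$. Taking logarithms in $\mu_{S+1}(\theta^*)\le1$ gives
$$\frac1S\sum_s\mathbb E_{\mu_s}f_s^0\le\frac1S\sum_sg_s(\theta^*)+3\alpha. \tag{B1}$$

Condition on the earlier steps and on $i_s$. The functions $f_s^0,\dots,f_s^{\ell_*}$ that the node would produce are then determined, and they do not depend on $\Lambda_s$. So the conditional mean of $g_s$ is $f_s^0+\sum_{\ell=1}^{\ell_*}\Delta_s^\ell$. At every grid point this is within $2\ell_*\gamma$ of $f_s^{\ell_*}$, which is within $2\gamma$ of $f_{i_s}$.

Also, $\mathbb E_{\mu_s}f_s^0\ge\mathbb E_{\mu_s}f_{i_s}-2\gamma-2\alpha^2$. Since $i_s$ is independent of $\mu_s$, taking expectations in (B1) yields
$$\mathbb E F(\hat\theta)-F(\theta^*)\le3\alpha+(2\ell_*+4)\gamma+2\alpha^2\le6\alpha .$$
By Markov's inequality, $F(\hat\theta)\le F(\theta^*)+\epsilon$ with probability at least $9/10$. In that event, $\mathcal L(\hat\theta)\le\min\mathcal L+3\epsilon/4$.

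*Synchronizations.* We have $\mathbb E\,2^{\Lambda_s}=\ell_*/2+1$. The scheme gives up if $\sum_s2^{\Lambda_s}>10S(\ell_*+2)$, which happens with probability at most $1/20$. Otherwise there are at most $\lfloor T/2\rfloor$ batches.

Within a batch, a node's messages depend only on $\nu$, the public coins and its own state. A batch thus takes two synchronizations. In the first, the sampled nodes announce their message lengths. In the second, they upload the messages.

*Cost.* At most $\min\{Q,S\}$ nodes speak, and each makes at most $M$ corrections in total. The terms $R+\log(Nd/\epsilon)$ therefore contribute $\tilde O(\min\{Q,S\}M(1+R))$ bits. The terms $2^\ell$ contribute $O(M\sum_s2^{\Lambda_s})=\tilde O(MS)$ bits. Lengths and delimiters contribute $\tilde O(S)$ bits. Substituting $M=\tilde O(N/\epsilon^2)$, $S=\tilde O(d/\epsilon^2)$ and $R=\tilde O(S/T)$ proves the theorem. ∎

## Appendix C: The proof of Corollary 1

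We use the following result of Sun and Wang [17]; see also [18, Theorem 1.1]. If two parties hold $A_1,A_2\in\mathbb F_2^{n\times n}$, then deciding with error at most $1/3$ whether $A_1+A_2$ is singular requires $\Omega(n^2)$ bits of public-coin communication.

Give node $i\in\{1,2\}$ the examples $|x,A_i^\top x\rangle$ for all $x\in\mathbb F_2^n$, each with label $0$. Use $2n$ parameter qubits as controls, with value $b=(a,z)$. On input $|x,x'\rangle$ the circuit outputs $z^\top x+a^\top x'$ if $a\ne0$, and $1$ if $a=0$. It uses $O(n)$ qubits.

The error of $\pi b$ is zero if $a\ne0$ and $z=A_1a=A_2a$, and at least $1/4$ otherwise. Suppose that $A_1+A_2$ is singular. With probability at least $2/3$, training gives $\mathrm{err}(\hat\theta)\le0.1$. By (A2), a string drawn from $\hat\theta$ then has zero error with probability at least $0.6$. The parties can verify such a string with two bits, and none exists in the nonsingular case. Three repetitions therefore decide singularity with error at most $0.6^3<1/3$. Hence $\mathcal C_T=\Omega(D^2)$ for every $T$.

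For the second bound, let $C_1Tm$ bound the three sizes in Theorem 1. Choose the largest power of two $\Gamma$ with $C_1T\,\Gamma^{2^T-1}\le D$. If it exists and $\Gamma\ge2^{C_0T}$, then $m\ge2^{-2^T}D/(C_1T)$, and Theorem 1(i) gives the claim. Otherwise $D^{1/(2^T-1)}\le2^{O(T)}$, and the claim follows from the bound $\Omega(D^2)$.

Now let $N,Q=\Theta(d)$. Theorem 2 gives the matching upper bounds for $T=1$ and for $T\ge d$. Finally, suppose that $2^T\le c'\sqrt{\log_2d}$ for a small enough constant $c'$. The lower bound is then at least $d^2\,2^{\sqrt{\log_2d}}$, which is not $\tilde O(d^2)$. ∎
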